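# Circulant minors and the set covering polyhedron of odd circuits in even-faced graphs on orientable surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covering the odd circuits of a signed graph by edges is the set covering form of the max-cut problem. For graphs embedded in the torus with all faces even, we prove that the non boolean facets of the set covering polyhedron are exactly a family of inequalities associated with circulant minors of the graph. For the same graphs we obtain a min-max theorem, a polynomial time separation algorithm and the exact worst-case integrality gap $(1+\sqrt2)/2$. For graphs embedded in an orientable surface of genus $g$ with $t$ odd faces, we prove that the number of distinct coefficients of a facet is bounded in terms of $g$ and $t$ alone. For fixed $g$ and $t$, these coefficients can be taken to be polynomially bounded integers.

## 1 Introduction

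Given a $0,1$ matrix $A$, the weighted set covering problem asks for a cheapest $0,1$ vector $x$ with $Ax\ge\mathbf 1$. If $A$ is *ideal*, the rows of $A$ and the nonnegativity constraints describe the set covering polyhedron. For nonideal matrices, complete descriptions are known in few cases.

One of them is that of the consecutive ones circulants $C_n^k$. Cornuéjols and Novick [8] and Aguilera [1] related their circulant minors to the dicycles of the digraph $G(C^k_n)$, whose arcs are $(i,i+k)$ and $(i,i+k+1)$. Bianchi, Nasini and Tolomei [4] proved that these minors account for all non boolean facets when $n=2k$ or $n=3k$. With Torres, they later described the polyhedron of every circular matrix [5].

The digraph $G(C_n^k)$ is a square grid on a torus, and the parameters of a minor record the homology class of a dicycle. This suggests that a description by minors should exist for other covering problems on the torus. We show that it does for a central example in the theory of ideal matrices: the incidence matrix of the odd circuits of a signed graph.

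This matrix is ideal when the odd circuits are the one-sided circuits of a graph in the projective plane (Lins [16]) or in the Klein bottle (Schrijver [20]). Guenin [14] proved that it is ideal exactly when there is no odd $K_5$ minor. Since $K_5$ is a quadrangulation of the torus, idealness fails on that surface even if all faces are even.

Many facets are known in the nonideal case [2, 9], among them the circulant inequalities of Poljak and Turzík [18]. Complete descriptions of the related cut polytope are known for graphs with no $K_5$ minor [3] and for graphs with no $K_{3,3}$ minor [7].

Our results are the following.

* **The torus.** If all faces are even, the non boolean facets are exactly the inequalities
$$s\,x(C_1)+r\,x(C_2)\ge sp+rq ,$$
where the circuits $C_1,C_2$ define a circulant minor and have homology classes $(p,r)$ and $(-s,q)$, with $p>r\ge1$ and $q>s\ge1$, in a basis of odd classes (Theorem 15). This covers all quadrangulations of the torus, in particular all products of two circuits and all connected circulant graphs with two jumps. We also give a separation algorithm, a min-max theorem and the exact worst-case integrality gap for this class (Theorems 13, 14 and 16).
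* **Every orientable surface.** If all faces are even, each facet is a combination of boundedly many closed walks of bounded multiplicity, where both bounds depend only on the genus (Theorem 7). This bounds the number of distinct coefficients of a facet in terms of the genus and the number of odd faces (Corollary 8). For arbitrary graphs there is no such bound, as the hypermetric facets show [9, Chapter 28].

To our knowledge these results are new. They parallel those of [4, 5] but do not contain them, since here it is the graph of the minor, and not its matrix, that is circulant.

Several tools come from earlier work. Polytopes of homology classes are used in [6, 12, 22], and the integrality of circulations in a given class in [6, 17]. Passing to the sum and difference of two flows is the device of Hu [15] and of Rothschild and Whinston [19]. The number of odd faces is also the parameter in recent work on stable sets [11].

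## 2 Notation, definitions and preliminary results

A *signed graph* $(G,\Sigma)$ is a connected graph $G=(V,E)$, possibly with loops and parallel edges, together with a set $\Sigma\subseteq E$. A closed walk is *odd* if it traverses edges of $\Sigma$ an odd number of times. Replacing $\Sigma$ by $\Sigma\triangle\delta(U)$, which is called *switching*, changes no parities. For a walk $W$, the vector $\chi^W$ counts the traversals of each edge, and $x(W)=\chi^W\cdot x$.

A *cover* is a set of edges meeting every odd circuit. We identify it with its incidence vector. The minimal covers have the form $\Sigma\triangle\delta(U)$, and every set of this form is a cover. Let
$$Q=Q(G,\Sigma)=\operatorname{conv}\{\text{covers}\}+\mathbb R^E_+,\qquad Q_R=\{x\ge0:\ x(C)\ge1\text{ for all odd circuits }C\}.$$
The inequalities defining $Q_R$ are called *boolean*. Intersecting $Q$ with $[0,1]^E$ gives the set covering polytope in the sense of [4]. If $\Sigma=E$, the map $x\mapsto\mathbf 1-x$ turns that polytope into the bipartite subgraph polytope of $G$.

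For $w\ge 0$, put $\tau(w)=\min\{w\cdot x:x\in Q\}$. A *root* of a valid inequality is a point of $Q$ satisfying it with equality. Every facet other than $x_e\ge 0$ has the form $w\cdot x\ge\alpha$ with $w\ge0$ and $\alpha=\tau(w)>0$. We often use the following fact about such a facet: **a linear function that vanishes on all its roots is zero.** Whether an inequality of this form defines a facet depends only on the signed subgraph formed by the support of $w$.

All embeddings are cellular, in a closed orientable surface $S$ of genus $g$. A face is *odd* or *even* according to its boundary walk. For the rest of this section $(G,\Sigma)$ is *even-faced*, that is, it has no odd face. We also assume that it has an odd circuit, so $g\ge1$.

Fix a reference orientation of the edges. A circulation $f\in\mathbb R^E$ has a homology class $[f]\in\mathbb R^{2g}$, and the classes of integer circulations form $\mathbb Z^{2g}$. We also regard an oriented closed walk as a circulation.

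A *form* is a vector $\varphi\in\mathbb R^E$ orthogonal to all face boundaries; equivalently, it is a circulation in the dual graph. Its class $[\varphi]\in\mathbb R^{2g}$ is defined by $\varphi\cdot f=[\varphi]\cdot[f]$ for all circulations $f$. Every integer class contains an integer form. The forms of class zero are the potential differences $d\pi$, $\pi\in\mathbb R^V$. Absolute values of vectors are taken entrywise.

As all faces are even, there is a nonzero $\eta\in\{0,1\}^{2g}$ such that a closed walk $W$ is odd exactly when $\eta\cdot[W]$ is odd. We then call the class $[W]$ *odd*. Put $\mathcal H=\eta+2\mathbb Z^{2g}$.

**Lemma 1.**

1. *If $\varphi$ is a form with $[\varphi]\in\mathcal H$, then $|\varphi|\in Q$.*
2. *Every minimal cover equals $|\varphi|$ for a $0,\pm1$ form $\varphi$ with $[\varphi]\in\mathcal H$.*

*Proof.* If $\varphi$ is integer, it has odd sum along every odd circuit, so its support is a cover. In general, write $\varphi=\varphi^0+d\pi$ with $\varphi^0$ integer, and choose $\theta$ uniformly in $[0,1)$. The integer form $\varphi^0+d\lfloor\pi+\theta\mathbf 1\rfloor$ has mean $\varphi$, and its entries are those of $\varphi$ rounded up or down. Hence its absolute value has mean $|\varphi|$. This proves item 1.

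A minimal cover meets every closed walk with the parity of that walk. In particular, its dual edges form an Eulerian subgraph of the dual graph. An Eulerian orientation of this subgraph gives the form required in item 2. ∎

For $w\ge0$, consider the centrally symmetric polytope
$$Z(w)=\{[f]: f\text{ a circulation},\ |f|\le w\}$$
and its support function $N_w(h)=\max\{h\cdot z:z\in Z(w)\}$. By linear programming duality, $N_w(h)=\min\{w\cdot|\varphi|:[\varphi]=h\}$. Lemma 1 therefore gives
$$\tau(w)=\min_{h\in\mathcal H}N_w(h).\tag{1}$$

We need two published theorems.

**Theorem 2** (Doignon [10]). *If finitely many convex sets in $\mathbb R^d$ have no common integer point, then some $2^d$ or fewer of them have no common integer point.*

For closed curves $C$ and $\Gamma$, let $\operatorname{mincr}(C,\Gamma)$ be the least number of crossings between curves homotopic to them. For an embedded graph $H$, let $\operatorname{mincr}(H,\Gamma)$ be the least number of crossings of $H$ with a curve that is homotopic to $\Gamma$ and avoids the vertices.

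**Theorem 3** (Schrijver [21]). *The edges of an Eulerian graph $H$ on a compact orientable surface can be partitioned into closed walks $C_1,\dots,C_\ell$ such that*
$$\operatorname{mincr}(H,\Gamma)=\sum_i\operatorname{mincr}(C_i,\Gamma)$$
*for every closed curve $\Gamma$.*

Section 3 studies facets in arbitrary genus. Section 4 introduces the minor inequalities on the torus, and Section 5 proves that they complete the description. These last two sections do not depend on Section 3.

## 3 Properties of facets of $Q(G,\Sigma)$

Let $(G,\Sigma)$ be even-faced on a surface of genus $g$, and put $M=4^g$. Let $w\cdot x\ge\alpha$, with $\alpha>0$, define a facet. We scale it so that all entries of $w$ are even integers.

The support of $w$ is connected. Otherwise $w=w'+w''$ with vertex-disjoint nonempty supports. Switching independently on the two parts gives $\tau(w)=\tau(w')+\tau(w'')$, so the inequality would be a sum of two non-proportional valid ones.

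We may also assume that the support meets every vertex. To achieve this, take a forest of edges of weight zero that attaches each remaining vertex to the support. Switch so that it is disjoint from $\Sigma$, and contract it.

A *root form* is a $0,\pm1$ form $\varphi$ with $[\varphi]\in\mathcal H$ and $w\cdot|\varphi|=\alpha$.

**Lemma 4.** *There are at most $M$ circulations $f_j$ with $|f_j|\le w$ such that every root form $\varphi$ satisfies, for some $j$,*
$$f_j(e)\,\varphi_e=w_e|\varphi_e|\quad\text{for all }e\in E.\tag{2}$$

*Proof.* Consider the open half-spaces $\{h:h\cdot z<\alpha\}$, where $z$ runs over the extreme points of $Z(w)$. By (1), they have no common point in $\mathcal H$. Since $\mathcal H$ is an affine image of $\mathbb Z^{2g}$, Theorem 2 selects at most $M$ of them with the same property. Let $f_j$ be circulations with $|f_j|\le w$ realizing the selected points $z$.

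For a root form $\varphi$, some $j$ satisfies $f_j\cdot\varphi\ge\alpha=w\cdot|\varphi|$. This forces (2). ∎

We say that $\varphi$ has *type* $j$ if (2) holds, and we discard indices with no root form. Let $E_j$ be the union of the supports of the root forms of type $j$. A generic positive combination of these forms has support $E_j$, and we direct $E_j$ by its signs. By (2), $f_j$ sends exactly $w_e$ units along each edge $e\in E_j$ in this direction.

The dual edges of $E_j$ form a digraph $D_j$ drawn on $S$. It is the support of a positive circulation, so each of its components is strongly connected.

The components of $S\setminus D_j$ are called *regions*. They correspond to the components of $G-E_j$. An arc of $D_j$ has two sides: an *entering* side, facing the region that the corresponding edge of $E_j$ enters, and a *leaving* side.

Let $c(R)$ be the number of corners of a region $R$ at which an entering side meets a leaving side. This number is even. We call $R$ *regular* if it is a disk with $c(R)=2$ or an annulus with $c(R)=0$.

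**Lemma 5.** *For each $j$, at most $2g-2$ regions are not regular. The entering sides of a regular region form a single directed walk of $D_j$, and so do its leaving sides. For an annulus these walks are closed.*

*Proof.* Every region $R$ has sides of both kinds. This is clear if $R$ is the only region. Otherwise the cut of $G$ defined by $R$ lies in $E_j$. It contains an edge of positive weight, since the support of $w$ is connected and spanning. As $f_j$ is a circulation, the cut contains edges in both directions. The assertions on regular regions follow.

Let $\kappa(R)$ be the Euler characteristic of $R$. By the preceding paragraph a disk has $c(R)\ge2$. So $c(R)/2-\kappa(R)$ is a nonnegative integer, and it is zero exactly when $R$ is regular.

A corner is counted by $c$ exactly when its two arcs both enter or both leave their common vertex. Every vertex of $D_j$ has incoming and outgoing arcs, so at least two of its corners are not counted. Thus $\sum_Rc(R)\le2|E(D_j)|-2|V(D_j)|$. Euler's formula gives
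$$\sum_R\Big(\frac{c(R)}2-\kappa(R)\Big)\le|E(D_j)|-|V(D_j)|-\sum_R\kappa(R)=2g-2 .\qquad∎$$

Two cyclically consecutive traversals of edges of $E_j$ by a closed walk delimit a *passage* of the walk through a region. The passage is *returning* if one of these traversals is forward and the other is backward. Equivalently, its two ends lie on sides of the same kind. A closed walk is *straight* if, for every $j$, it has no returning passage through a regular region of $D_j$.

**Lemma 6.** *The vector $w$ is a sum of vectors $\chi^W$, where each $W$ is a straight closed walk visiting every vertex at most $2^M$ times.*

*Proof.* Replace each edge $e$ by $w_e$ parallel edges, and apply Theorem 3 to the resulting Eulerian graph $H$. We obtain closed walks $C_i$ with $\sum_i\chi^{C_i}=w$. We first show that they are straight.

Let $\Gamma$ be a directed closed walk in $D_j$. The number of its crossings with $H$ equals the net flow of $f_j$ across it. This net flow is a homotopy invariant, and $|f_j|\le w$. Hence $\Gamma$ attains $\operatorname{mincr}(H,\Gamma)$. By Theorem 3, it crosses each $C_i$ exactly $\operatorname{mincr}(C_i,\Gamma)$ times.

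Suppose that $C_i$ has a returning passage through a regular region $R$, say with both ends on entering sides; the other case is symmetric. Let $\Pi$ be the directed walk formed by the entering sides. Let $a$ be the number of non-returning passages of $C_i$ through $R$. Then $C_i$ crosses $\Pi$ at least $a+2$ times.

* If $R$ is a disk, extend $\Pi$ to a directed closed walk $\Gamma$ of $D_j$. View $R$ as a round disk, and deform all passages of $C_i$ through it into chords, keeping their ends fixed. Replace $\Pi$ by the chord joining its two ends.
* If $R$ is an annulus, let $\Gamma=\Pi$. Keeping ends fixed, push the returning passages close to the boundary and make the others cross the core circle once. Replace $\Pi$ by the core circle.

In both cases the replacement of $\Pi$ is crossed exactly $a$ times, and the crossings with the rest of $\Gamma$ are unchanged. We have reduced the number of crossings of $C_i$ and $\Gamma$ by homotopies, a contradiction. So every $C_i$ is straight.

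Now let $W$ be any straight closed walk. At each visit of a vertex, record for every $j$ whether the last preceding traversal of an edge of $E_j$ was forward or backward. If $W$ avoids $E_j$, record "forward". There are at most $2^M$ possible records. If $W$ visits a vertex $v$ more than $2^M$ times, two visits have the same record, and we cut $W$ at these visits into two closed walks.

Both pieces are straight. Indeed, for each $j$, a piece has at most one new passage, and this passage lies in the region of $v$. It begins with the traversal preceding one of the two visits and ends with the traversal following the other. If the region is regular, these traversals have the same direction, because the records agree and $W$ is straight. Repeating the operation proves the lemma. ∎

**Theorem 7.** *Let $(G,\Sigma)$ be even-faced on an orientable surface of genus $g\ge1$, and let $M=4^g$. Every facet $w\cdot x\ge\alpha$ of $Q(G,\Sigma)$ with $\alpha>0$ can be written as*
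$$\sum_{i=1}^K\lambda_i\,x(W_i)\ge\alpha,\qquad K\le(4g-2)M,$$
*where $\lambda_i>0$ and $W_1,\dots,W_K$ are closed walks, each visiting every vertex at most $2^M$ times. The vectors $\chi^{W_i}$ can be taken linearly independent.*

*Proof.* Let $L$ be the linear span of the vectors $\chi^W$ given by Lemma 6. By Carathéodory's theorem for cones, it suffices to prove that $\dim L\le(4g-2)M$.

For $u\in L$ and each $j$, send $u_e$ units along every directed edge $e\in E_j$. This flow is balanced at every regular region, since each passage of a straight walk through such a region has one end on an entering side and one on a leaving side.

Fix a rooted spanning tree in each component of $G-E_j$, and route all excesses to the root along the tree. We obtain a flow $u^j$ on $G$ that depends linearly on $u$. By Lemma 5, it is conserved at all vertices outside a fixed set of size at most $2g-2$. Therefore at most $(2g-2)+2g$ linear equations on $u$ express that $u^j$ is a circulation of class zero.

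Suppose that $u\in L$ satisfies these equations for all $j$. Let $\varphi$ be a root form of type $j$. It vanishes outside $E_j$, and by (2) its nonzero entries on the support of $w$ agree with the direction of $E_j$. Since $u$ vanishes outside the support of $w$,
$$u\cdot|\varphi|=u^j\cdot\varphi=0 .$$
By Lemma 1, every root of the facet is a convex combination of such vectors $|\varphi|$ plus a vector vanishing on the support of $w$. So $u$ vanishes on all roots, and $u=0$. Hence $\dim L\le(4g-2)M$. ∎

**Corollary 8.** *For all $g$ and $t$ there is a constant $B$ with the following property. Let $(G,\Sigma)$ be embedded in an orientable surface of genus $g$ with $t$ odd faces. Then every facet of $Q(G,\Sigma)$ has at most $B$ distinct coefficients, and it can be scaled so that they are integers of size at most $B|E|^B$.*

*Proof.* We may assume $\alpha>0$. The number $t$ is even. Join the odd faces in pairs by handles, and draw one new edge of weight zero along each handle. Each pair of odd faces becomes one even face. So Theorem 7 applies in genus $g+t/2$.

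Each $W_i$ traverses an edge at most $\mu=2^{M+1}$ times. Hence $w$ takes at most $(\mu+1)^K$ values.

By linear independence, $\lambda$ is the unique solution of the equations $\sum_i\lambda_i\,x(W_i)=\alpha$, where $x$ runs over the covers that are roots. Their coefficients are integers of size at most $\mu|E|$. By Cramer's rule, a suitable scaling makes all $\lambda_i$ integers of size at most $K!\,(\mu|E|)^{K-1}$. ∎

The corollary also applies to cut polytopes. Let $a\cdot y\le b$ define a facet of the cut polytope of $G$, and put $\Sigma=\{e:a_e>0\}$. Complementing the variables of $\Sigma$ gives the inequality $|a|\cdot x\ge a(\Sigma)-b$. It is valid for $Q(G,\Sigma)$ and has $|E|$ affinely independent roots, so it defines a facet. Thus the bounds hold for $|a|$, where $t$ is the number of faces whose boundary carries an odd number of positive coefficients.

## 4 Minor inequalities on the torus

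From now on $(G,\Sigma)$ is even-faced on the torus and has an odd circuit. An *odd basis* is a basis $z_1,z_2$ of the homology lattice $\mathbb Z^2$ consisting of two odd classes. In the coordinates of an odd basis, $\mathcal H$ is the set of vectors with two odd entries.

**Lemma 9.** *Let $f$ be a rational circulation of class $\lambda z$, where $\lambda>0$ and $z$ is a primitive odd class. Then $|f|\cdot x\ge\lambda$ for all $x\in Q_R$.*

*Proof.* After scaling, $f$ is integer. Replace each edge by $|f_e|$ parallel arcs directed as $f$. At each vertex, repeatedly pair an incoming arc with an adjacent outgoing arc and remove the pair from the cyclic order. This decomposes $f$ into closed walks that can be drawn as disjoint simple closed curves.

On the torus, the nonzero classes of such curves are primitive and equal up to sign. So at least $\lambda$ of the walks have class $z$. Each of them is odd and therefore contains an odd circuit. ∎

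**Lemma 10.** *Suppose that, in an odd basis, circulations $f_1,f_2$ have classes $(p,r)$ and $(-r,q)$ with $p,q\ge|r|$. Then $(|f_1|+|f_2|)\cdot x\ge p+q$ is valid for $Q$.*

*Proof.* Put $w=|f_1|+|f_2|$. Then $Z(w)$ contains
$$[f_1+f_2]=(p-r,\ q+r)\quad\text{and}\quad[f_1-f_2]=(p+r,\ -(q-r)).$$
Let $h\in\mathcal H$. By symmetry assume $h_1\ge1$. If $h_2\ge1$, the first point shows that $N_w(h)\ge p+q$. If $h_2\le-1$, the second point does. Now apply (1). ∎

Let $C_1,C_2$ be oriented closed walks which, in some odd basis, satisfy
$$[C_1]=(p,r),\qquad[C_2]=(-s,q),\qquad p>r\ge1,\quad q>s\ge1.\tag{3}$$
Lemma 10, applied to $sC_1$ and $rC_2$, shows the validity of
$$s\,x(C_1)+r\,x(C_2)\ge sp+rq.\tag{4}$$

Two circuits $C_1,C_2$ with linearly independent classes have algebraic intersection number $\pm n$, where $n=|\det([C_1],[C_2])|$. So $C_1\cap C_2$ has at least $n$ components. These are paths, possibly single vertices, and we call them *common paths*. We say that $C_1,C_2$ *define a circulant minor* if there are exactly $n$ common paths. If (3) also holds, then $n=pq+rs$ and we call (4) a *minor inequality*.

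The next lemma explains the name. For a lattice $\Lambda\subseteq\mathbb Z^2$ of rank two, let $G_\Lambda$ be the quotient of the square grid by $\Lambda$. It is a quadrangulation of the torus with homology lattice $\Lambda$.

**Lemma 11.** *Let $C_1,C_2$ be circuits with linearly independent classes. Let $G'$ be obtained from $C_1\cup C_2$ by contracting the common paths.*

1. *If $C_1,C_2$ define a circulant minor, then $G'$ is a grid $G_\Lambda$ in which $C_1$ consists of the horizontal edges and $C_2$ of the vertical edges. In particular, $G'$ is a circulant graph on $\mathbb Z_n$ with two jumps.*
2. *Otherwise there are paths $P_1\subset C_1$ and $P_2\subset C_2$, with the same ends and different edge sets, that together form a closed walk of class zero.*

*Proof.* The graph $G'$ is connected and 4-regular, say with $m$ vertices. It carries two independent classes, so its embedding is cellular and has $m$ faces.

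Call a corner *mixed* if it lies between an edge of $C_1$ and an edge of $C_2$. A vertex has four mixed corners if the circuits cross there, and two otherwise. Each face has an even number of mixed corners. This number is positive, since neither circuit has class zero.

Suppose that every face has at least four mixed corners. By counting, all vertices are crossings and all faces are quadrilaterals. The universal cover of $G'$ is then the square grid. The deck transformations preserve orientation and have no fixed points, so they are translations. Hence $G'=G_\Lambda$, with $C_1$ horizontal and $C_2$ vertical. All crossings have the same sign, so $m=n$. Since $C_1$ visits every vertex, the group $\mathbb Z^2/\Lambda$ is cyclic.

Otherwise some face has exactly two mixed corners. Either some vertex is not a crossing, or this face is a digon between crossings of opposite signs. In both cases $m>n$. The boundary of the face consists of a segment of $C_1$ and a segment of $C_2$. Neither segment is a whole circuit, for then both would be, and the classes would be dependent. Representing each common path by one of its vertices, we lift the two segments to the required paths $P_1,P_2$. They differ because $P_1$ has an edge outside $C_2$. ∎

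**Theorem 12.** *Every minor inequality defines a non boolean facet of $Q$.*

*Proof.* Let $u\cdot x=\beta$ hold for all roots of (4). We show that $u$ is proportional to the left-hand side of (4). Each circuit consists of the $n$ common paths and of $n$ *branches* joining them.

Fix $\varepsilon\in\{1,-1\}$ and put $h=(1,\varepsilon)$. Keep the orientation of $C_1$, and reverse that of $C_2$ if $\varepsilon=-1$. The values of $h$ on the two oriented circuits are then $p+\varepsilon r>0$ and $q-\varepsilon s>0$.

Let $\psi$ be any form of class $h$ that is nonnegative along both oriented circuits. By Lemma 1, $|\psi|\in Q$. Moreover $|\psi|$ is a root, because
$$s(p+\varepsilon r)+r(q-\varepsilon s)=sp+rq .$$

We construct such a form $\varphi$ that is positive along all branches. Give the common edges value zero. Spread $(p+\varepsilon r)/n$ evenly over each branch of $C_1$, and $(q-\varepsilon s)/n$ evenly over each branch of $C_2$. By Lemma 11, these values sum to zero around every face of $G'$. They also have the required sums on $C_1$ and $C_2$. So on $C_1\cup C_2$ they differ from a form of class $h$ by a potential difference. Extending the potential arbitrarily to $V$ gives $\varphi$.

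In particular roots exist. Increasing a coordinate outside $C_1\cup C_2$ preserves being a root, so $u$ vanishes there.

Let $X\subseteq V$ be such that each common edge in $\delta(X)$ enters $X$ along both oriented circuits. Adding to $\varphi$ a small positive multiple of $d\chi^X$ gives another form $\psi$ as above. Comparing the two roots, we see that the edges of $C_1\cup C_2$ entering $X$ and those leaving $X$ have the same total $u$-weight. We use three choices of $X$.

* Let $X$ be an inner vertex of a branch. Then $u$ is constant on every branch.
* Let $X$ be the vertex set of a common path. Let $a,a'$ be the values of $u$ on the branches of $C_1$ before and after it, and let $b,b'$ be those for $C_2$ in its original orientation. Then $(a-a')+\varepsilon(b-b')=0$ for both values of $\varepsilon$, so $a=a'$ and $b=b'$. Hence $u$ takes a single value $u_i$ on all branches of $C_i$.
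* Given a common edge $e$, choose $\varepsilon$ so that both circuits traverse $e$ in the same direction. Let $X$ be the part of its common path that follows $e$. Then $u_e=u_1+u_2$.

Thus $u=u_1\chi^{C_1}+u_2\chi^{C_2}$. Finally, $\beta=u_1(p+\varepsilon r)+u_2(q-\varepsilon s)$ for both values of $\varepsilon$, which gives $u_1r=u_2s$. So (4) defines a facet. It is not boolean, since its support contains two different circuits. ∎

All parameters as in (3) with $\gcd(p,r)=\gcd(q,s)=1$ occur. Take the lattice $\Lambda$ with basis
$$z_1=(q,-r),\qquad z_2=(s,p),\tag{5}$$
and a signature of $G_\Lambda$ making both classes odd. The horizontal and vertical edges form circuits of classes $pz_1+rz_2$ and $-sz_1+qz_2$. If $q+r$ and $p+s$ are odd, the signature $\Sigma=E$ works.

For $r=s=1$ and even $p,q$ we recover the inequality $x(E)\ge p+q$ of Poljak and Turzík [18], on a circulant graph with $pq+1$ vertices. The case $p=q=2$ is $K_5$. For $(p,r,s,q)=(2,1,3,4)$ we get the facet
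$$3\sum_{i\in\mathbb Z_{11}}x_{i,i+1}+\sum_{i\in\mathbb Z_{11}}x_{i,i+4}\ge10 .$$
Taking $(p,r,q)=(2,1,s+1)$ shows that the ratio of two coefficients can grow linearly with $|V|$. So the size bound in Corollary 8 cannot be replaced by a constant.

The boolean inequalities can be separated by computing a shortest odd circuit [13]. Minor inequalities also lead to shortest path problems.

**Theorem 13.** *Given a rational $x\ge0$, one can in polynomial time either find a violated valid inequality (4) or conclude that $x$ satisfies all minor inequalities.*

*Proof.* Find two circuits of the dual graph that form a homology basis. They give coordinates in which each edge contributes $0$ or $\pm1$ to each entry of the class of a walk. Every circuit of $G$ then has its class in the box $\mathcal B=[-|V|,|V|]^2$.

For each integer $z\in\mathcal B$, compute the least $x$-length $\ell(z)$ of a closed walk of class $z$ with at most $|V|$ edges. For each starting vertex this is a shortest path problem in an acyclic digraph. Its nodes record the current vertex, the accumulated class and the number of steps.

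The odd basis of a minor inequality satisfies
$$nz_1=q[C_1]-r[C_2],\qquad nz_2=s[C_1]+p[C_2].\tag{6}$$
Since $q+r\le n$ and $s+p\le n$, it also lies in $\mathcal B$. So we can list all odd bases in $\mathcal B$, together with all pairs of classes in $\mathcal B$ satisfying (3), and test (4) with the lengths $\ell$. A failed test gives closed walks for which (4) is violated. If no test fails, all minor inequalities hold. ∎

## 5 The set covering polyhedron of even-faced toroidal graphs

We first prove that the bound of Lemma 10 is always attained.

**Theorem 14.** *Let $(G,\Sigma)$ be even-faced on the torus, with an odd circuit, and let $w\ge0$ be rational. Then $\tau(w)$ is the maximum of $p+q$ over all odd bases and all rational circulations $f_1,f_2$ such that*
$$|f_1|+|f_2|\le w,\qquad[f_1]=(p,r),\qquad[f_2]=(-r,q),\qquad p,q\ge|r| .$$
*If $w$ is integer and $w(\delta(v))$ is even for all $v$, the maximum is attained by integer circulations.*

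*Proof.* By Lemma 10, the maximum is at most $\tau=\tau(w)$. By scaling, it suffices to attain $\tau$ with integer circulations under the last hypothesis. We may assume $\tau>0$.

The edges of odd weight form an Eulerian subgraph. Orienting it gives a circulation $f^0\equiv w\pmod 2$. Call an integer circulation $f$ *admissible* if $|f|\le w$ and $f\equiv w\pmod 2$. We use two integrality facts.

(a) *Every linear function attains its maximum over $Z(w)$ at the class of an admissible circulation.* Indeed, if we write $f=f^0+2\tilde f$, the bounds on the circulation $\tilde f$ are integers.

(b) *Every integer point $z\in Z(w)$ with $z\equiv[f^0]\pmod 2$ is the class of an admissible circulation.* Take an integer circulation $f^1\equiv w\pmod 2$ of class $z$. The circulations of class $z$ are $f^1+2\sum_F\pi_F\,\partial F$, where $F$ runs over the faces. The condition $|f|\le w$ is a feasible system of difference constraints on $\pi$ with integer bounds. So it has an integer solution.

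By (1), choose $h\in\mathcal H$ with $N_w(h)=\tau$. This vector is primitive, since otherwise dividing it by an odd integer would give a smaller value. Let $f$ be admissible with $h\cdot[f]=\tau$.

The point $[f]/\tau$ lies on the line $h\cdot z=1$, on the segment between two consecutive integer points $z_1,z_2$ of that line. These points form a basis, and they are odd because $h\equiv\eta\pmod 2$. In this odd basis,
$$h=(1,1),\qquad[f]=(a_1,a_2),\qquad a_1,a_2\ge0,\qquad a_1+a_2=\tau .$$

Since $(1,-1)\in\mathcal H$, fact (a) gives an integer point $(c_1,-c_2)\in Z(w)$ with $c_1+c_2\ge\tau$ and $c\equiv a\pmod 2$. As $N_w(h)=\tau$, we also have $|c_1-c_2|\le\tau$. Hence $c_1,c_2\ge0$.

We claim that there is an integer vector $b\ge0$ with
$$b_1+b_2=\tau,\qquad b\equiv a\pmod2,\qquad(b_1,-b_2)\in Z(w).$$

* Suppose $c_2\le a_2$. The segment from $0$ to $-[f]$ contains a point with second coordinate $-c_2$ and nonpositive first coordinate. By convexity, $Z(w)$ contains $(\xi,-c_2)$ for all $0\le\xi\le c_1$. Take $b=(\tau-c_2,c_2)$.
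* Suppose $c_1\le a_1$. Symmetrically, $Z(w)$ contains $(c_1,-\xi)$ for all $0\le\xi\le c_2$. Take $b=(c_1,\tau-c_1)$.
* Otherwise, shrink $c$ towards the origin until $c_1=a_1$ or $c_2=a_2$, with $c\ge a$ still holding. One of the two preceding convexity arguments shows that $b=a$ works.

By (b), some admissible $f'$ has class $(b_1,-b_2)$. The circulations $f_1=(f+f')/2$ and $f_2=(f-f')/2$ are integer, and $|f_1|+|f_2|=\max(|f|,|f'|)\le w$. Their classes are $(p,r)$ and $(-r,q)$, where
$$p=\frac{a_1+b_1}2,\qquad q=\frac{a_2+b_2}2,\qquad r=\frac{b_1-a_1}2=\frac{a_2-b_2}2 .$$
Thus $p,q\ge|r|$ and $p+q=\tau$. ∎

For an Eulerian graph and $w=\mathbf 1$, the theorem says that two edge-disjoint Eulerian subgraphs certify the minimum size of a cover. We can now give the description.

**Theorem 15.** *Let $(G,\Sigma)$ be even-faced on the torus. The non boolean facets of $Q(G,\Sigma)$ are exactly those defined by the minor inequalities.*

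*Proof.* If there is no odd circuit, there is nothing to prove. By Theorem 12, it remains to show that a non boolean facet $w\cdot x\ge\alpha$ is a multiple of a minor inequality.

Take an odd basis and $f_1,f_2$ from Theorem 14. Then $|f_1|+|f_2|=w$, since otherwise Lemma 10 would force some coordinate to vanish on all roots. Decompose $f_1$ and $f_2$ into oriented circuits without cancellation.

We obtain a *representation* of the facet. By this we mean two lists of oriented circuits $C_i$, with rational multipliers $\lambda_i>0$, such that:

* $w=\sum_i\lambda_i\chi^{C_i}$;
* the weighted sums of the classes in the two lists are $(\bar p,\bar r)$ and $(-\bar r,\bar q)$;
* $\bar p,\bar q\ge|\bar r|$ and $\bar p+\bar q=\alpha$.

In every representation, $\bar p,\bar q>|\bar r|$. Otherwise the sum or the difference of the two corresponding circulations has class $\pm\alpha z_1$ or $\pm\alpha z_2$. By Lemma 9 the facet would then be valid for $Q_R$, and hence boolean.

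Choose a representation with the least total number $m$ of circuits. Both lists are nonempty. Let $T\subseteq\mathbb R^m$ be the space of multiplier vectors for which the second coordinate of the first sum is opposite to the first coordinate of the second sum. It is defined by one linear equation.

By Lemma 10, every $\lambda'\in T$ near $\lambda$ gives a valid inequality $\sum_i\lambda_i'x(C_i)\ge\bar p'+\bar q'$. The facet is the average of the inequalities given by $\lambda'$ and $2\lambda-\lambda'$, so both are multiples of it. Therefore the linear map
$$\lambda'\mapsto\Big(\sum_i\lambda'_i\chi^{C_i},\ \bar p'+\bar q'\Big)$$
has rank one on $T$.

Suppose that $\dim T\ge2$. Then the kernel of this map contains a nonzero rational vector, which must have a negative entry. Move $\lambda$ along it until a multiplier vanishes or one of $\bar p,\bar q\ge|\bar r|$ becomes tight. The first outcome contradicts the choice of $m$, and the second has been excluded.

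So $\dim T=1$. This means that each list has one circuit and that $\bar r\ne0$. If $\bar r<0$, replace $z_2$ by $-z_2$ and reverse $C_2$. Now $C_1,C_2$ satisfy (3), and $\lambda_1r=\lambda_2s$. After scaling, the facet is (4).

Finally, suppose that $C_1,C_2$ do not define a circulant minor. Take $P_1,P_2$ from Lemma 11, and put $\Delta=\chi^{P_2}-\chi^{P_1}\ne0$. Replacing $P_1$ by $P_2$ in $C_1$, or $P_2$ by $P_1$ in $C_2$, gives a closed walk of the same class. Since (4) is valid for closed walks, both
$$(w+s\Delta)\cdot x\ge\alpha\quad\text{and}\quad(w-r\Delta)\cdot x\ge\alpha$$
are valid. Hence $\Delta$ vanishes on all roots, a contradiction. ∎

By Theorems 13 and 15, the separation problem for $Q$ can be solved by shortest path computations. The description also determines how far these matrices can be from ideal.

**Theorem 16.** *Let $\rho=(1+\sqrt2)/2$. If $(G,\Sigma)$ is even-faced on the torus, then*
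$$\tau(w)\le\rho\,\min\{w\cdot x:x\in Q_R\}\quad\text{for all }w\ge0 .$$
*The constant $\rho$ is best possible, even for circulant graphs with $\Sigma=E$ and $w=\mathbf 1$.*

*Proof.* Let $x\in Q_R$. By Theorem 15, it suffices to show that $\rho x$ satisfies every minor inequality. Write $\alpha=sp+rq$. Lemma 9 and (6) give
$$q\,x(C_1)+r\,x(C_2)\ge n,\qquad s\,x(C_1)+p\,x(C_2)\ge n .$$
Multiplying these by $s(p-r)$ and $r(q-s)$ and adding, we obtain
$$s\,x(C_1)+r\,x(C_2)\ge\frac{pq+rs}{pq-rs}\,(\alpha-2rs).$$
Put $\theta=\sqrt{pq/(rs)}>1$. Since $\alpha\ge2rs\theta$, the right-hand side is at least
$$\frac{\theta^2+1}{\theta^2-1}\cdot\frac{\theta-1}{\theta}\,\alpha=\frac{\theta^2+1}{\theta(\theta+1)}\,\alpha .$$
The last fraction is smallest at $\theta=1+\sqrt2$, where it equals $1/\rho$.

For the lower bound, take coprime $p>r\ge1$ with $p+r$ odd. Consider the circulant graph $G_\Lambda$ given by (5) with $q=p$ and $s=r$, and let $\Sigma=E$. It has $n=p^2+r^2$ vertices and $2n$ edges. Inequality (4) reads $x(E)\ge2p$.

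A closed walk of class $\pm z_1$ or $\pm z_2$ has length at least $p+r$. Every other odd class has Euclidean length at least $\sqrt{5n}\ge p+r$. Hence $\mathbf 1/(p+r)\in Q_R$, and the ratio of the two optima is at least $p(p+r)/(p^2+r^2)$. This tends to $\rho$ as $p/r$ tends to $1+\sqrt2$. ∎

For genus at least two, Theorem 7 gives the form of the facets but not an explicit list, and the resulting bound on the number of distinct coefficients is doubly exponential in the genus. Our proofs use orientability, and we do not know whether Theorem 7 extends to non-orientable surfaces.
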